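\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{LRCs over Prime Fields: Distance, Duality, and Plane Arcs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

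\begin{document}

\maketitle

\begin{abstract}
An optimal linear locally recoverable code (LRC) of dimension at least $2$ over $\F_q$ is known to have minimum distance $d\le 2q$. We prove that over a prime field $\F_p$, if the locality is at least $2$ and the dimension is at least $3$, then $d\le 2p-(1/2-o(1))\sqrt p$. This follows from a new bound in finite geometry. If $p$ is prime, $s\ge2$ and $p/s^3\to\infty$, then a subset of $\PG(2,p)$ with at most $s+1$ points on each line has at most $sp-(1-o(1))\sqrt{p/(2s)}$ points. For fixed $s$ and planes of prime order, this appears to be the first improvement of Barlotti's bound from 1956 by more than an additive constant. The proof uses a duality identity that relates derivatives of polynomials at the points of the set. We also obtain bounds for $(r,\delta)$-LRCs and almost MDS codes over large prime fields.
\end{abstract}

\medskip
\section{Introduction}

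A code has \textit{locality} $r$ if each of its symbols is determined by at most $r$ others. The notion comes from distributed storage, where it measures the cost of repairing a lost node. Locality restricts the minimum distance through the Singleton-type bound of~\cite{Gopalan}, and the codes that meet this bound are called \textit{optimal} LRCs.

A basic question is what an optimal LRC can achieve over a given field $\F_q$. The constructions from the projective line~\cite{TB} and from elliptic curves~\cite{LMX} reach length and distance about $q$, and longer codes exist when the distance is small~\cite{GXY}. In the other direction, Hao et al.~\cite{Hao} showed that an optimal linear LRC of dimension $k\ge2$ has
\begin{equation}\label{eq:old}
d\le q \quad\text{if } k\not\equiv 1 \pmod r, \qquad\qquad d\le 2q \quad\text{if } k\equiv 1 \pmod r.
\end{equation}
In their study of the field size of LRCs, Gruica, Jany and Ravagnani~\cite[Section~5]{GJR} derived \eqref{eq:old} from an inequality between the first two generalized weights. They used it to bound the length, and observed that the binary simplex code of dimension $3$ attains $d=2q$.

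This paper asks whether the second bound in \eqref{eq:old} can be attained, or nearly attained, over large fields. Looking at the \textit{third} generalized weight shows that, for $r\ge2$, this is a classical problem in disguise: how many points of $\PG(2,q)$ can be chosen with no four on a line? Barlotti~\cite{Barlotti} proved the upper bound $2q+3$ in 1956, and Thas~\cite{Thas} lowered it to $2q+1$ for $q>3$ in 1975. To our knowledge, no better general bound has been found since for prime $q$. By contrast, the length problem for MDS codes was solved over prime fields by Ball~\cite{Ball12}, and a proof over all fields has recently been announced~\cite{MDS}.

Our main result is that, for $p$ prime, such a set in $\PG(2,p)$ has at most
\[
2p-\left(\tfrac12-o(1)\right)\sqrt p
\]
points. More generally, we treat sets with at most $s+1$ collinear points, for $s\ge2$ and $p$ large compared to $s^3$. Consequently, over prime fields the distance of an optimal linear LRC with $r\ge2$ and $k\ge3$ falls short of $2p$ by at least a constant times $\sqrt p$, once $p$ is large. We do not lower the leading coefficient $2$, and we prove no new bound for non-prime fields.

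The paper is organized as follows. Section~\ref{sec:lrc} relates optimal LRCs to plane arcs and reviews the known bounds. In Section~\ref{sec:duality} we attach a binary form to each point of an arc and prove a duality identity for the corresponding differential operators. In Section~\ref{sec:curves} we use the identity to force a very large arc into a union of conics, and deduce the main result, Theorem~\ref{thm:main}. The consequences for codes, and the limits of the method, are in Section~\ref{sec:field}.

\bigskip
\section{Optimal LRCs and Plane Arcs}\label{sec:lrc}

Throughout, $q$ is a prime power, $p$ is a prime, and $[n]=\{1,\dots,n\}$. A \textbf{code} is a nonzero linear subspace $\mC\le\F_q^n$. We write $k$ for its dimension, $d$ for its minimum distance, and $\pi_R$ for the projection onto the coordinates in $R\subseteq[n]$. The \textbf{$i$-th generalized weight} $d_i$ is the smallest size of the support of an $i$-dimensional subcode.

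\begin{definition}
Let $r\ge1$ and $\delta\ge2$. A code $\mC\le\F_q^n$ is an \textbf{$(r,\delta)$-LRC} if each $i\in[n]$ belongs to a set $R_i\subseteq[n]$ such that $|R_i|\le r+\delta-1$ and every nonzero vector of $\pi_{R_i}(\mC)$ has weight at least $\delta$. When $\delta=2$ we say that $\mC$ has \textbf{locality} $r$.
\end{definition}

By \cite{Gopalan,Prakash}, an $(r,\delta)$-LRC satisfies
\begin{equation}\label{eq:singleton}
d\le n-k+1-\left(\left\lceil k/r\right\rceil-1\right)(\delta-1).
\end{equation}
It is \textbf{optimal} if equality holds. The next lemma is a case of a known bound on the generalized weights of an LRC; see \cite{HC} and \cite[Section~5]{GJR}. We include the short proof.

\begin{lemma}\label{lem:d3}
An optimal $(r,\delta)$-LRC with $r\ge2$ and $k\ge3$ has $d_3\le d+\delta+1$.
\end{lemma}

\begin{proof}
For $I\subseteq[n]$, let $\mC_I$ be the subcode of words that vanish on $I$. Put $j=\max\{\lceil k/r\rceil-2,0\}$. Since $r\ge2$ and $k\ge3$, we have $jr\le k-3$.

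Start from $I=\emptyset$ and repeat the following step $j$ times: choose a coordinate $i$ in the support of $\mC_I$, and replace $I$ by $I\cup R_i$. The step lowers $\dim\mC_I$ by the dimension of $\pi_{R_i}(\mC_I)$. This is a nonzero code of distance at least $\delta$ supported on $R_i\setminus I$, so its dimension is at most $|R_i\setminus I|-\delta+1\le r$. Thus $\dim\mC_I$ stays at least $3$, while $|I|+\dim\mC_I$ grows by at least $\delta-1$ at each step.

Now add single coordinates from the support of $\mC_I$ until $\dim\mC_I=3$. This leaves $|I|+\dim\mC_I$ unchanged. Hence $d_3\le n-|I|\le n-k+3-j(\delta-1)\le d+\delta+1$.
\end{proof}

\begin{definition}
An \textbf{$(n,w)$-arc} is a set of $n$ points of $\PG(2,q)$ with at most $w$ on each line. We denote by $m_w(q)$ the largest $n$ for which an $(n,w)$-arc exists.
\end{definition}

Together with Lemma~\ref{lem:d3}, the following standard translation shows that bounding the distance of optimal $(r,\delta)$-LRCs with $r\ge2$, $k\ge3$ and $d>(\delta-1)q$ is the same problem as bounding $m_{\delta+1}(q)$.

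\begin{proposition}\label{prop:translate}
Let $s\ge2$.
\begin{itemize}
\item[(i)] If $\mC\le\F_q^n$ has $k\ge3$ and $d_3\le d+s+1$, then $d\le\max\{(s-1)q,\ m_{s+1}(q)-s-1\}$.
\item[(ii)] An $(n,s+1)$-arc with $n>(s-1)q+s$ yields an optimal $(2,s)$-LRC with $k=3$ and $d=n-s-1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take a $3$-dimensional subcode with support of size $d_3$. The nonzero columns of a generator matrix form a multiset of $d_3$ points of $\PG(2,q)$, with at most $w=d_3-d\le s+1$ on each line. Counting along the lines through a point of multiplicity $\mu\ge1$ gives $d_3-\mu\le(q+1)(w-\mu)$, that is, $d\le q(w-\mu)$. If $d>(s-1)q$, then $w=s+1$ and all multiplicities are $1$. The multiset is then a $(d+s+1,s+1)$-arc.

(ii) Use the points as the columns of a generator matrix. They are not all collinear, so $k=3$. Since $n-1>(s-1)(q+1)$, each point lies on a line with exactly $s+1$ points of the arc. Hence $d=n-s-1$. The projection onto the points of such a line has length $s+1$ and distance $s$. So the code is a $(2,s)$-LRC, and it meets \eqref{eq:singleton}.
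\end{proof}

\begin{remark}\label{rem:known}
We summarize the earlier bounds; see \cite{BH} for a survey. Barlotti's bound~\cite{Barlotti} is $m_{s+1}(q)\le sq+s+1$. For $2\le s+1<q$ it is attained if $q$ is even and $s+1$ divides $q$~\cite{Denniston}, and never if $q$ is odd~\cite{BBM}. Improvements of order $q^{1/4}$ are known when $q$ is odd and large and $s+1$ is a power of the characteristic~\cite{Szonyi,Weiner}. These results do not apply to planes of prime order. There, the best general bound we know is that of Ball~\cite{Ball96},
\begin{equation}\label{eq:ball}
m_{s+1}(p)\le sp+1\qquad\text{for } s+1\le (p+1)/2,
\end{equation}
which for $s=2$ agrees with the bound of Thas~\cite{Thas}.
\end{remark}

\section{Tangent Forms and Duality}\label{sec:duality}

In this section we show that a large arc in a plane of prime order carries a linear relation among derivatives of small order, valid for all polynomials of degree less than $p$. Tangent forms and Lagrange interpolation are familiar tools for ordinary arcs, from the work of Segre~\cite{Segre} and Ball~\cite{Ball12}. The passage from powers of linear forms to derivatives at points is classical apolarity; see for example~\cite{EI}.

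\begin{notation}\label{not:setup}
Let $s,u\ge1$ be integers with $t:=u+s-1<p$. Let $S\subseteq\F_p^2$ be a set of
\[
n=sp+2-u
\]
points, with at most $s+1$ on each line. Note that $t=s(p+1)-(n-1)$.

We use two pairs of variables, $X=(X_1,X_2)$ and $\xi=(\xi_1,\xi_2)$, and denote the standard scalar product by a dot. For $v\in\F_p^2$ we let $\partial_v=v_1\,\partial/\partial\xi_1+v_2\,\partial/\partial\xi_2$. For $U\in\F_p[\xi]$ we write $U(\partial)$ for the operator $U(\partial/\partial X_1,\partial/\partial X_2)$.
\end{notation}

The form $\Phi=\xi_1^p\xi_2-\xi_1\xi_2^p$ is a product of $p+1$ pairwise non-proportional linear forms, one for each direction in $\F_p^2$. A line through $b\in S$ contains at most $s$ further points of $S$. The following quotient is therefore a polynomial.

\begin{definition}
The \textbf{tangent form} of $S$ at $b\in S$ is
\[
T_b(\xi):=\frac{\Phi(\xi)^s}{\prod_{c\in S\setminus\{b\}}\xi\cdot(b-c)}.
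\]
It is a nonzero form of degree $t$ that divides $\Phi^s$.
\end{definition}

Over the field $\F_p(\xi)$, the vector $(T_b)_{b\in S}$ is orthogonal to the Reed--Solomon code of dimension $n-1$ with evaluation points $\xi\cdot b$. The Frobenius map turns this into further relations.

\begin{lemma}\label{lem:moments}
Let $v\in\F_p^2$, $0\le i\le s-1$ and $0\le j\le p-u$. For every $g\in\F_p[X]$ of degree at most $s-1-i$ we have, in $\F_p[\xi]$,
\begin{equation}\label{eq:moments}
\sum_{b\in S}(\partial_v^iT_b)(\xi)\,g(b)\,(\xi\cdot b)^j=0.
\end{equation}
\end{lemma}

\begin{proof}
The elements $\omega_b=\xi\cdot b$ of $\F_p(\xi)$ are distinct. Lagrange interpolation gives
\[
\sum_{b\in S}\frac{\omega_b^m}{\prod_{c\ne b}(\omega_b-\omega_c)}=0\qquad\text{for }0\le m\le n-2.
\]
Multiplying by $\Phi^s$, we get $\sum_bT_b\,\omega_b^m=0$ in the same range.

Since $b\in\F_p^2$, we have $\omega_b=\xi_1b_1+\xi_2b_2$ and $\omega_b^p=\xi_1^pb_1+\xi_2^pb_2$. This linear system has determinant $-\Phi\ne0$. So $b_1$ and $b_2$ are $\F_p(\xi)$-linear combinations of $\omega_b$ and $\omega_b^p$, with coefficients that do not depend on $b$. If $\deg g\le s-1$, it follows that $g(b)\omega_b^j$ is the value at $\omega_b$ of a fixed polynomial over $\F_p(\xi)$ of degree at most
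\[
(s-1)p+j\le sp-u=n-2.
\]
This proves the case $i=0$.

Suppose that the lemma holds for some $i\le s-2$, and let $\deg g\le s-2-i$. Applying $\partial_v$ to \eqref{eq:moments} gives
\[
\sum_{b\in S}(\partial_v^{i+1}T_b)\,g(b)\,\omega_b^j+j\sum_{b\in S}(\partial_v^iT_b)\,(v\cdot b)\,g(b)\,\omega_b^{j-1}=0,
\]
where the second term is absent if $j=0$. The second sum vanishes by \eqref{eq:moments} for the polynomial $(v\cdot X)g$. This proves the lemma for $i+1$.
\end{proof}

We can now state the duality identity.

\begin{theorem}\label{thm:duality}
In the setting of Notation~\ref{not:setup}, fix $v\in\F_p^2$ and let $U_b=\partial_v^{s-1}T_b$, which is zero or a form of degree $u$. Then for every $F\in\F_p[X]$ of degree at most $p-1$ we have
\begin{equation}\label{eq:duality}
\sum_{b\in S}\big(U_b(\partial)F\big)(b)=0.
\end{equation}
\end{theorem}

\begin{proof}
It is enough to treat monomials of degree $m\le p-1$. Those with $m<u$ are annihilated by each $U_b(\partial)$. For $u\le m\le p-1$, Lemma~\ref{lem:moments} with $i=s-1$ and $g=1$ gives
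\[
\sum_{b\in S}\big(U_b(\partial)(\xi\cdot X)^m\big)(b)=\frac{m!}{(m-u)!}\sum_{b\in S}U_b(\xi)\,(\xi\cdot b)^{m-u}=0.
\]
The coefficient of $\xi_1^a\xi_2^{m-a}$ on the left is $\binom ma$ times the sum in \eqref{eq:duality} for $F=X_1^aX_2^{m-a}$. Since $m<p$, this binomial coefficient is nonzero in $\F_p$.
\end{proof}

\begin{example}
Let $p\equiv3\pmod4$ and let $S$ be the circle $X_1^2+X_2^2=1$. Then $n=p+1$ and $s=u=1$. Up to a common nonzero factor, $T_b=b_1\xi_2-b_2\xi_1$. The identity says that the rotational derivative $X_1\,\partial F/\partial X_2-X_2\,\partial F/\partial X_1$ sums to zero over the circle whenever $\deg F<p$.
\end{example}

\section{Curves Through a Large Arc}\label{sec:curves}

Identity \eqref{eq:duality} is a relation of Cayley--Bacharach type, and it is a known principle that such relations in high degree force points onto curves of low degree; see~\cite{EGH}. We need a precise form of this principle for \eqref{eq:duality}. We begin with a lemma about a single curve.

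\begin{lemma}\label{lem:curve}
Let $f\in\F_p[X]$ be irreducible of degree $e$. Let $E\subseteq\F_p^2$ be a nonempty set of zeros of $f$ at which $\nabla f\ne0$.
\begin{itemize}
\item[(i)] The polynomial $f$ is absolutely irreducible, and $|E|\le p+1+(e-1)(e-2)\sqrt p$.
\item[(ii)] For $b\in E$ let $a_b\in\F_p$ and $w_b\in\F_p^2$, with some $w_b\ne0$. Let $D$ be an integer such that
\[
\sum_{b\in E}\big(a_bG(b)+w_b\cdot\nabla G(b)\big)=0
\]
for all $G\in\F_p[X]$ of degree at most $D$. Then $2|E|\ge e(D-2e+3)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $f$ had several conjugate factors, they would all vanish at each point of $E$, and these points would be singular. The inequality is the Hasse--Weil bound for the normalization, whose genus is at most $(e-1)(e-2)/2$; see~\cite{HKT}.

(ii) Let $Z$ be the projective closure of $f=0$. It is an integral plane curve, so its dualizing sheaf is $\mO_Z(e-3)$, and every section of $\mO_Z(m)$ comes from a form of degree $m$; see~\cite{Hartshorne}. Let $\Delta$ be an effective divisor of $Z$ supported on $E$. If
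\begin{equation}\label{eq:interp}
\deg\Delta<e(m-e+3),
\end{equation}
then $\mO_Z(e-3-m)(\Delta)$ has negative degree, and Serre duality gives $H^1(Z,\mO_Z(m)(-\Delta))=0$. In that case the polynomials of degree at most $m$ map onto $H^0(\Delta,\mO_\Delta)$.

Suppose that $2|E|<e(D-2e+3)$. Taking $G=fG_1$ in the hypothesis gives
\[
\sum_{b\in E}\big(w_b\cdot\nabla f(b)\big)\,G_1(b)=0\qquad\text{whenever }\deg G_1\le D-e.
\]
Condition \eqref{eq:interp} holds for $\Delta=\sum_{b\in E}b$ and $m=D-e$, so the values of $G_1$ on $E$ can be prescribed arbitrarily. Hence $w_b\cdot\nabla f(b)=0$ for all $b$, that is, each $w_b$ is tangent to $Z$.

The sum in the hypothesis therefore defines a linear functional on $H^0(\Delta,\mO_\Delta)$ for $\Delta=2\sum_{b\in E}b$. This functional is nonzero because some $w_b$ is nonzero. But \eqref{eq:interp} holds for this $\Delta$ and $m=D$, so the hypothesis forces it to be zero. This is a contradiction.
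\end{proof}

The next step is to apply \eqref{eq:duality} to multiples of a power of a polynomial that vanishes on $S$. This reduces the order of the relation from $u$ to $1$.

\begin{proposition}\label{prop:component}
In the setting of Notation~\ref{not:setup}, assume $u\ge3$. Let $h\in\F_p[X]$ be a nonzero polynomial that vanishes on $S$, and let $f$ be an irreducible factor of $h$. If the set
\[
E(f,h):=\{b\in S : f(b)=0,\ \nabla h(b)\ne0\}
\]
is nonempty, then
\[
|E(f,h)|\ge\frac{\deg f}{2}\,\big(p+2-(u+1)\deg h\big).
\]
\end{proposition}

\begin{proof}
Write $h=fh_1$, $e=\deg f$ and $E=E(f,h)$. At a zero of $f$ we have $\nabla h=h_1\nabla f$. So both $h_1$ and $\nabla f$ are nonzero at each point of $E$. Fix $b_0\in E$ and put $\eta=\nabla h(b_0)$.

We first choose $v$. Since $T_{b_0}$ divides $\Phi^s$ and $\eta\ne0$, the form $T_{b_0}$ vanishes at $\eta$ to order at most $s$. As $s<p$, some partial derivative of $T_{b_0}$ of order at most $s$ is nonzero at $\eta$. A derivative of order $i<s$ is a form of degree $t-i$, where $0<t-i<p$. By Euler's formula, if it is nonzero at $\eta$, then so is some derivative of order $i+1$. Hence some derivative of order exactly $s$ is nonzero at $\eta$. It follows that $v\mapsto(\partial_v^sT_{b_0})(\eta)$ is a nonzero form of degree $s<p$. We can therefore choose $v\in\F_p^2$ with
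\begin{equation}\label{eq:v}
(\partial_v^sT_{b_0})(\eta)\ne0.
\end{equation}

Let $D=p-1-(u+1)\deg h+2e$. If $\deg G\le D$, then
\[
F=h^{u-1}H,\qquad\text{where } H=h_1^2G,
\]
has degree at most $p-1$. We apply Theorem~\ref{thm:duality} to $F$, with this $v$. The term of \eqref{eq:duality} indexed by $b$ depends only on the homogeneous part of degree $u$ of $F(b+X)$.

If $\nabla h(b)=0$, then $F$ vanishes at $b$ to order at least $2u-2>u$. If $h_1(b)=0$, then it vanishes to order at least $u+1$. In both cases the term is zero. All remaining points of $S$ belong to $E$.

For $b\in E$, the part of degree $u$ is
\[
H(b)\,W_b(X)+\big(\nabla h(b)\cdot X\big)^{u-1}\big(\nabla H(b)\cdot X\big),
\]
where the form $W_b$ does not depend on $G$. Any form $U$ of degree $u$ satisfies $U(\partial)(\alpha\cdot X)^u=u!\,U(\alpha)$. Differentiating with respect to $\alpha$ in the direction $\beta$ gives
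\[
U(\partial)\big((\alpha\cdot X)^{u-1}(\beta\cdot X)\big)=(u-1)!\;\nabla U(\alpha)\cdot\beta.
\]
Since $\nabla H=h_1^2\nabla G+G\,\nabla(h_1^2)$, the term indexed by $b$ equals $a_bG(b)+w_b\cdot\nabla G(b)$, where $a_b$ does not depend on $G$ and
\[
w_b=(u-1)!\;h_1(b)^2\,(\nabla U_b)\big(\nabla h(b)\big).
\]
By \eqref{eq:v} we have $v\cdot w_{b_0}\ne0$. Lemma~\ref{lem:curve}(ii) now gives
\[
2|E|\ge e(D-2e+3)=e\big(p+2-(u+1)\deg h\big).\qedhere
\]
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $c(\eps)\ge1$ such that, for every integer $s\ge2$ and every prime $p\ge c(\eps)s^3$,
\[
m_{s+1}(p)\le sp-(1-\eps)\sqrt{\frac{p}{2s}}.
\]
In particular, $m_3(p)\le2p-(1/2-o(1))\sqrt p$ as the prime $p$ tends to infinity.
\end{theorem}

\begin{proof}
Fix $\eps$. Asymptotic notation refers to $p/s^3\to\infty$, uniformly in $s\ge2$, and we assume that $p/s^3$ is sufficiently large. Put
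\[
u=\left\lceil(1-\eps)\sqrt{p/(2s)}\right\rceil+2,\qquad t=u+s-1,\qquad K=4s/\eps.
\]
Then $u\ge3$ and $u=(1-\eps+o(1))\sqrt{p/(2s)}$. Consequently
\begin{equation}\label{eq:sizes}
s^2t=o(p),\qquad s(u+1)K=o(p),\qquad K\sqrt p=o(p),
\end{equation}
and
\begin{equation}\label{eq:budget}
(u+1)\big(\sqrt{2sp}+K\big)\le(1-\eps/2)\,p.
\end{equation}

Suppose that the bound fails. After deleting points, we have an $(n,s+1)$-arc $S$ with $n=sp+2-u\le sp$. For each $b\in S$, summing over the lines $L$ through $b$ gives
\begin{equation}\label{eq:deficiency}
\sum_{L\ni b}\big(s+1-|L\cap S|\big)=s(p+1)-(n-1)=t.
\end{equation}
So at most $t$ lines through $b$ contain fewer than $s+1$ points of $S$. By \eqref{eq:sizes}, the number of lines that meet $S$ is at most
\[
\frac{n(p+1)}{s+1}+nt\le p(p+1)-p\left(\frac{p+1}{s+1}-st\right)<p(p+1).
\]
Thus some line misses $S$. Taking it as the line at infinity, we are in the setting of Notation~\ref{not:setup}.

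\begin{claim}\label{cl:low}
There are pairwise non-associate irreducible polynomials $f_1,\dots,f_\ell\in\F_p[X]$ whose product vanishes on $S$ and has degree at most $K$. Moreover, there are disjoint sets $E_j\subseteq S$ of nonsingular zeros of $f_j$ with $|E_j|\ge(\eps p/4)\deg f_j$.
\end{claim}

\begin{clproof}
We construct the pairs $(f_j,E_j)$ one at a time. Suppose that $i\ge0$ of them have been found. Since the $E_j$ are disjoint and $n\le sp$, we have $\deg(f_1\cdots f_i)\le K$. Let $S'$ be the set of points of $S$ at which $f_1\cdots f_i$ does not vanish. If $S'$ is empty, we are done.

Otherwise, let $g$ be a nonzero polynomial of least degree that vanishes on $S'$. Counting coefficients gives $1\le\deg g\le\sqrt{2n}<p$. Some partial derivative of $g$ is therefore a nonzero polynomial of smaller degree. By minimality, there is $b\in S'$ with $\nabla g(b)\ne0$. (This use of minimality is familiar from the joints problem~\cite{GK}.)

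Let $h=gf_1\cdots f_i$, let $f_{i+1}$ be the irreducible factor of $g$ that vanishes at $b$, and put $E_{i+1}=E(f_{i+1},h)$. The polynomial $h$ vanishes on $S$ and has degree at most $\sqrt{2sp}+K$, and $b\in E_{i+1}$. Proposition~\ref{prop:component} and \eqref{eq:budget} give $|E_{i+1}|\ge(\eps p/4)\deg f_{i+1}$. Since $h/f_{i+1}$ has no zero in $E_{i+1}$, we have $E_{i+1}\subseteq S'$. So $E_{i+1}$ is disjoint from the earlier sets, and $f_{i+1}$ is not associate to an earlier polynomial. The process terminates because $S$ is finite.
\end{clproof}

We now apply Proposition~\ref{prop:component} a second time, to this curve of much smaller degree.

\begin{claim}\label{cl:conics}
Let $h=f_1\cdots f_\ell$ and $E_j'=E(f_j,h)$. Then $\ell=s$, each $f_j$ defines a nonsingular conic $Z_j$ of $\PG(2,p)$, and $|E_j'|\ge(1-o(1))p$.
\end{claim}

\begin{clproof}
Let $e_j=\deg f_j$. By B\'ezout's theorem, at most $e_jK<|E_j|$ points of $E_j$ are zeros of another factor of $h$. So $E_j'$ is nonempty, and Proposition~\ref{prop:component} and \eqref{eq:sizes} give
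\begin{equation}\label{eq:many}
|E_j'|\ge\frac{e_j}{2}\big(p-(u+1)K\big)=\frac{e_j\,p}{2}\big(1-o(1/s)\big).
\end{equation}
This excludes $e_j=1$, since a line contains at most $s+1$ points of $S$. It also excludes $e_j\ge3$, because in that case Lemma~\ref{lem:curve}(i) gives
\[
\frac{|E_j'|}{e_j}\le\frac{p+1}{3}+K\sqrt p=\left(\frac13+o(1)\right)p.
\]
Hence $f_j$ is an absolutely irreducible quadratic, and $Z_j$ is a nonsingular conic with $p+1$ points.

The sets $E_j'$ are disjoint, so \eqref{eq:many} and $n\le sp$ give $\ell\le s+o(1)$. On the other hand, $\ell(p+1)\ge n>(s-1)(p+1)$. Thus $\ell=s$.
\end{clproof}

It remains to show that $s\ge2$ conics cannot contain such an arc. Let $\chi$ be the quadratic character of $\F_p$, with $\chi(0)=0$. The discriminant of the restriction of $Z_j$ to a line $L$ gives a quadratic form $Q_j$ in the coordinates of $L$. This form defines the dual conic, and
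\[
|L\cap Z_j|=1+\chi(Q_j(L)).
\]
As $p$ is odd, the dual conics are nonsingular and distinct. So any two of the $Z_j$ have at most four common tangents over $\overline{\F}_p$. These tangents meet $Z_1$ in at most $4s^2$ points altogether, and we can choose $b\in E_1'$ on none of them. By the definition of $E_1'$, the point $b$ lies on no $Z_j$ with $j\ge2$.

On the pencil of lines through $b$, the forms $Q_2,\dots,Q_s$ thus restrict to squarefree, pairwise coprime binary quadratic forms. In particular, $\sum_{L\ni b}\chi(Q_2(L))^2\ge p-1$. For $j\ge3$, Hasse's bound for the genus one curve $y^2=Q_2Q_j$ gives $|\sum_{L\ni b}\chi(Q_2(L)Q_j(L))|\le2\sqrt p$. With $\sigma(L)=\sum_{j=2}^s\chi(Q_j(L))$, we obtain
\begin{equation}\label{eq:lower}
\sum_{L\ni b}|\sigma(L)|\ge\sum_{L\ni b}\chi(Q_2(L))\,\sigma(L)\ge p-1-2s\sqrt p.
\end{equation}

To bound the same sum from above, let $\nu(L)=\sum_{j=1}^s|L\cap Z_j|$. The conics cover $S$, so $\nu(L)\ge|L\cap S|$. Since $b$ lies on exactly one conic,
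\[
\sum_{L\ni b}\big(\nu(L)-|L\cap S|\big)=\big(s(p+1)-1\big)-(n-1)=t-1.
\]
Combining this with \eqref{eq:deficiency} gives $\sum_{L\ni b}|\nu(L)-(s+1)|\le2t-1$. Now $\nu(L)=s+1+\sigma(L)$ for every line through $b$ except the tangent to $Z_1$, for which $\nu(L)=s+\sigma(L)$. Therefore $\sum_{L\ni b}|\sigma(L)|\le2t$. In view of \eqref{eq:sizes}, this contradicts \eqref{eq:lower}.
\end{proof}

\section{Consequences for the Field Size}\label{sec:field}

We return to codes. In this section $\eps\in(0,1)$, and $c(\eps)$ is the constant of Theorem~\ref{thm:main}. It is shown in \cite[Section~5]{GJR} that $d_2\le d+s$ implies $d\le sq$. Over a large prime field, control of one more generalized weight gives a stronger conclusion.

\begin{theorem}\label{thm:codes}
Let $s\ge2$ and let $p\ge c(\eps)s^3$ be prime. If a code $\mC\le\F_p^n$ has $k\ge3$ and $d_3\le d+s+1$, then
\[
d\le sp-s-1-(1-\eps)\sqrt{\frac{p}{2s}}.
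\]
\end{theorem}

\begin{proof}
Since $p\ge s^3$, the right-hand side is at least $(s-1)p$. The result follows from Proposition~\ref{prop:translate}(i) and Theorem~\ref{thm:main}.
\end{proof}

Lemma~\ref{lem:d3} lets us apply this to optimal LRCs, with $s=\delta$.

\begin{corollary}\label{cor:lrc}
Let $p\ge c(\eps)\delta^3$ be prime, and let $\mC\le\F_p^n$ be an optimal $(r,\delta)$-LRC with $r\ge2$ and $k\ge3$. Then
\[
d\le\delta p-\delta-1-(1-\eps)\sqrt{\frac{p}{2\delta}}.
\]
In particular, for $\delta=2$ we have, uniformly in $r$ and $k$ as $p\to\infty$,
\[
d\le2p-\left(\tfrac12-o(1)\right)\sqrt p\qquad\text{and}\qquad n\le2p+k+\left\lceil\frac kr\right\rceil-\left(\tfrac12-o(1)\right)\sqrt p.
\]
\end{corollary}

Theorem~\ref{thm:codes} also applies without any assumption on the locality. A code of dimension $k\ge2$ with $d=n-k+2-s$ is known to have $d\le sq$~\cite{FW}. The case $s=2$ is that of \textbf{almost MDS} codes~\cite{deBoer}, for which the bound of Thas gives $n\le2q+k-2$ when $k\ge3$ and $q>3$.

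\begin{corollary}
Let $s\ge2$ and let $p\ge c(\eps)s^3$ be prime. A code $\mC\le\F_p^n$ with $k\ge3$ and $d=n-k+2-s$ has
\[
n\le sp+k-3-(1-\eps)\sqrt{\frac{p}{2s}}.
\]
In particular, an almost MDS code over $\F_p$ with $k\ge3$ has $n\le2p+k-(1/2-o(1))\sqrt p$.
\end{corollary}

\begin{proof}
Shortening in $k-3$ positions shows that $d_3\le n-k+3=d+s+1$. Now apply Theorem~\ref{thm:codes}.
\end{proof}

\begin{remark}
The main hypotheses cannot simply be dropped.
\begin{itemize}
\item[(i)] Corollary~\ref{cor:lrc} fails for $r=1$. Repeating each symbol of a $[p+1,3,p-1]$ Reed--Solomon code twice gives an optimal LRC with $d=2p-2$.
\item[(ii)] Theorem~\ref{thm:main} fails for $s=1$, because a conic has $p+1$ points.
\item[(iii)] Neither statement holds for all prime powers in place of $p$. For even $q\ge8$, the $(3q+4,4)$-arcs of Denniston~\cite{Denniston} give optimal $(2,3)$-LRCs with $d=3q$. In the proof, primality is needed for the binomial coefficients in Theorem~\ref{thm:duality}.
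\end{itemize}
\end{remark}

\begin{remark}
The size of the saving is limited by \eqref{eq:budget}. The curve through $S$ given by counting coefficients has degree up to $\sqrt{2sp}$, and its $(u+1)$-st power must have degree less than $p$. We do not claim that the resulting bound is sharp. Plane cubics give $m_3(p)\ge p+1+\lfloor2\sqrt p\rfloor$, and we were not able to decide whether $m_3(p)\le(2-\gamma)p$ for some $\gamma>0$ and all large primes $p$. By Section~\ref{sec:lrc}, this is equivalent to asking whether the coefficient $2$ in the distance bound of Cor\-ol\-lary~\ref{cor:lrc} can be lowered.
\end{remark}

\end{document}
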